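\documentclass[journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,cite}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Loc}{\mathcal{L}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Local Free-Probability Kernels for Nonlinear Reservoirs with Arbitrary Topology}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Large-width kernels allow the hyperparameters of a reservoir computer to be ranked without running the reservoir. Exact kernels are known for linear recurrences, and for nonlinear ones when the recurrent matrix belongs to a special dense or sparse class. We determine the large-width behavior of a nonlinear reservoir for every sequence of recurrent matrices of bounded operator norm. The matrices may be deterministic, non-normal, and any mixture of sparse and dense; only the input weights need to be random. Over a fixed time horizon, the reservoir has approximately the same neuron-level laws and the same kernel as a sparse network with delayed couplings and Gaussian noise. The degree needed for a given accuracy depends on neither the width nor the topology. The couplings and the noise covariance follow from an explicit causal recursion, in which the normalized trace of free probability is replaced by the operation that keeps the macroscopic entries of a matrix. The recursion also gives the full covariance matrix of the state. For a sparse skeleton plus an orthogonally invariant matrix, normal or not, the dense part enters only through the cross-lag coefficients that Malacarne, Ceni, and Gallicchio used for linear reservoirs. This extends their zero-rollout selector to standard echo state networks.
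\end{abstract}

\section{Introduction}

In reservoir computing (RC), an input sequence drives a fixed recurrent network and only a linear readout is fitted. The standard model is the Echo State Network (ESN)~\cite{jaeger}. Its recurrent matrix may be dense and random, orthogonal, sparse, a simple cycle~\cite{rodan}, or a combination of these. The effect of this choice on the features is usually found by simulation.

Malacarne, Ceni, and Gallicchio~\cite{mcg} showed how to avoid simulation when the recurrence is linear. Under a diagonal self-averaging condition, the large-width feature kernel depends on the recurrent matrix $W$ only through the cross-lag coefficients
\begin{equation}
\tau_{k,\ell}=\lim_{n\to\infty}\frac1n\Tr\bigl(W^k(W^\ell)^\top\bigr).
\label{eq:tau}
\end{equation}
They use this kernel to rank candidate reservoirs, catalogue it for several ensembles, and propose to treat topology as a design variable. They leave nonlinear recurrences open and point to approximations that would give up exactness.

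For an ESN, the coefficients~\eqref{eq:tau} cannot be the whole answer. A cycle and a Haar-orthogonal matrix share them, yet their ESN kernels differ (Section~\ref{sec:examples}). We therefore ask what a wide nonlinear reservoir retains of an \emph{arbitrary} recurrent matrix.

The answer keeps the form of~\eqref{eq:tau} but changes the averaging operation. In place of the normalized trace, one keeps those entries of a matrix that do not vanish as the width grows. We call the result its local part. Local parts of cross-lag products define a sparse network, and the rest of $W$ acts on that network as Gaussian noise and a deterministic bias. It is not enough to split $W$ itself into large and small entries, because many weak paths can add up to a strong delayed coupling between two neurons.

The contributions are the following.
\begin{enumerate}[leftmargin=*,itemsep=0pt]
\item We prove a mean-field limit for nonlinear reservoirs under no hypothesis on $W$ other than a norm bound (Theorem~\ref{thm:main}). It identifies the joint laws of neurons, the feature kernel, and the full state covariance.
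\item We deduce that every reservoir is close in law to a noisy network of bounded degree, with a degree bound uniform over widths and topologies (Corollary~\ref{cor:sparse}).
\item We solve the recursion for a sparse skeleton plus a dense, possibly non-normal part (Theorem~\ref{thm:explicit}), and obtain consistent kernel-based selection for ESNs (Corollary~\ref{cor:select}).
\end{enumerate}
All proofs are in Appendices~\ref{app:local}--\ref{app:explicit}.

\section{Background and Problem Formulation}

Infinite-width ESNs were formulated as recurrent kernels in~\cite{hermans,dong}, and variants for leaky, sparse, and deep reservoirs were compared in~\cite{dinverno}. For independent Gaussian weights, the limit is the dynamical mean-field theory of~\cite{scs}. A rigorous treatment that allows the weights to be reused over time is given in~\cite{yang}.

More general dense matrices have been studied in the theory of approximate message passing. For symmetric orthogonally invariant matrices, the dynamics were predicted in~\cite{ocw} and proved in~\cite{fan}. Universality results extend them to matrices with little randomness, under delocalization bounds of order $n^{-1/2+\epsilon}$~\cite{dls,dsl,wzf}. The closest recent work is that of Gorini, Jones, Kunisky, and Pesenti~\cite{gjkp}, who ask for minimal assumptions under which effective dynamics exist and can be calculated. For symmetric matrices and polynomial updates, they express the limit through graph polynomials of the matrix and make it explicit under a cactus property. That property forces $n^{-1}\sum_{i\ne j}W_{ij}^4\to0$ in mean, so it excludes the strong individual connections of sparse reservoirs. At the other extreme, dynamics on sparse graphs are described by local weak convergence~\cite{lrw}, which does not allow a dense part. To our knowledge, no earlier effective dynamics covers all matrices of bounded norm.

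Several ingredients below come from this literature and from operator algebras. Splitting an iterate into a linear response and a residual follows~\cite{dsl,liuma}, and our recursion is an operator-valued form of the recursive centering of Liu and Ma~\cite{liuma}. Gaussian limits are obtained by the second-order Poincar\'e method~\cite{chatterjee}. The algebra generated by diagonal and permutation matrices in an ultraproduct appears in the study of sofic actions~\cite{paunescu}. Our Lemma~\ref{lem:words} is related in spirit to freeness over the diagonal~\cite{acdgm}, which assumes permutation invariance. Finally, Clark~\cite{clark} used methods of statistical physics to argue that a nonlinear network with random couplings has the covariance of a suitable linear network. Theorem~\ref{thm:main}(iii) is a finite-horizon statement of this kind for every matrix.

We now specify the model. A leaky ESN of width $n$, started at $x^{-1}=0$, evolves by
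\begin{equation}
x^{t}=(1-\alpha)x^{t-1}+\alpha\,\phi\bigl(Wx^{t-1}+W_{\rm in}u_t\bigr).
\label{eq:esn}
\end{equation}
The inputs $u_t\in\R^d$ are deterministic, and $W_{\rm in}=\sigma_{\rm in}\xi/\sqrt d$, where $\xi\in\R^{n\times d}$ has independent standard Gaussian entries. We write $\xi_i$ for its rows and $\xi^a$ for its columns. The usual choice is $\phi=\tanh$, and $\phi(x)=x$ gives the model of~\cite{mcg}. Unrolling the leak puts~\eqref{eq:esn} in the form
\begin{equation}
x_i^t=f_{t,i}\bigl(\xi_i,h_i^0,\dots,h_i^{t-1}\bigr),\qquad h^t=Wx^t,
\label{eq:model}
\end{equation}
for $0\le t\le T$. We study~\eqref{eq:model} with $T$ and $d$ fixed, under one assumption.

\smallskip\noindent\textbf{Assumption A.}
The matrix $W$ is deterministic, the functions $f_{t,i}$ are $C^2$, and a constant $b$ bounds $\|W\|$, $|f_{t,i}(0)|$, and all first and second derivatives of $f_{t,i}$.
\smallskip

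Here $\|\cdot\|$ is the operator norm. A random $W$ independent of $\xi$ is handled by conditioning. The updates may depend on the neuron and on the width, which allows heterogeneous leakage rates, biases, and input masks. Uniform input weights are also allowed, being smooth functions of Gaussian ones.

For a Lipschitz feature map $\psi$, applied coordinate-wise, the object used in model selection is
\begin{equation}
K_n(t,s)=\frac1n\,\psi(x^t)^\top\psi(x^s).
\label{eq:kernel}
\end{equation}

\section{Local Free-Probability Kernel}

\subsection{Local and diffuse matrices}

Consider any sequence of reservoirs satisfying Assumption~A with a common $b$. Its widths $n$ are arbitrary, and we suppress the sequence index. Nothing is assumed to converge, so limits are taken along a fixed nonprincipal ultrafilter $\omega$. This plays the role of a subsequence on which all bounded quantities converge. Corollary~\ref{cor:sparse} and Theorem~\ref{thm:explicit} are stated without it.

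All matrix sequences below are bounded in operator norm, uniformly in the index and in any randomness. For such a sequence, put
\[
\|M\|_2^2=\lim\frac1n\E\sum_{i,j}M_{ij}^2,\qquad
|M|_4^4=\lim\frac1n\E\sum_{i,j}M_{ij}^4 .
\]
We call $M$ \emph{null} if $\|M\|_2=0$ and \emph{diffuse} if $|M|_4=0$. Null matrices are diffuse.

A deterministic matrix is \emph{$\Delta$-sparse} if every row and column has at most $\Delta$ nonzero entries, each at most $\Delta$ in absolute value. A sequence is \emph{sparse} if this holds with one $\Delta$. A deterministic sequence is \emph{local} if it can be approximated arbitrarily well in $\|\cdot\|_2$ by sparse sequences. For example, a cyclic shift is local and a normalized Hadamard matrix is diffuse.

\begin{proposition}[Local part]
\label{prop:local}
For each deterministic $M$ there is a local $\Loc[M]$, unique up to a null matrix, such that $M-\Loc[M]$ is diffuse. If $M^{\ge\delta}$ keeps the entries with $|M_{ij}|\ge\delta$, then
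\[
\|\Loc[M]-M^{\ge\delta}\|_2\to0\qquad(\delta\to0).
\]
Local matrices form an algebra closed under transposition, and $\Loc[LML']=L\,\Loc[M]L'$ for local $L,L'$. A deterministic $M$ is local if and only if $\lim n^{-1}\Tr(MU^\top)=0$ for every deterministic diffuse $U$.
\end{proposition}

We apply these notions blockwise to matrices whose $n\times n$ blocks are indexed by the times $0,\dots,T$. In block formulas, $W$ stands for $I_{T+1}\otimes W$.

\subsection{The local network}

Let $G$ be local and block lower triangular, and let $\eta=(\eta^0,\dots,\eta^T)$ be a centered noise. The \emph{local network driven by $(\xi,\eta)$} is
\begin{equation}
\begin{aligned}
X_i^t&=f_{t,i}\bigl(\xi_i,H_i^0,\dots,H_i^{t-1}\bigr),\\
H^t&=W\,\E X^t+\sum_{s\le t}G_{ts}\,(X^s-\E X^s)+\eta^t .
\end{aligned}
\label{eq:localnet}
\end{equation}
Unless stated otherwise, $\eta\sim\mathcal N(0,\Xi)$ is independent of $\xi$. For odd updates, such as those of the $\tanh$ ESN, all means in~\eqref{eq:localnet} then vanish.

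Define the mean response, the residual, and its local covariance by
\begin{equation}
\begin{gathered}
\chi_{ts}=\E\,\frac{\partial X^t}{\partial\eta^s},\qquad V=X-\E X-\chi\eta,\\
C=\Loc[\Cov V].
\end{gathered}
\label{eq:response}
\end{equation}
The means are held fixed in the derivative. The couplings and the noise covariance are determined by
\begin{equation}
\boxed{\;
\begin{aligned}
P&=I+\chi B, & G&=\Loc[WP],\\
B&=(W-G)P,\quad & \Xi&=\Loc[BCB^\top].
\end{aligned}\;}
\label{eq:recursion}
\end{equation}

These equations are causal because $\chi$ is strictly lower triangular. Suppose that all blocks with indices below $t$ are known. They determine $X^0,\dots,X^t$, hence row $t$ of $\chi$ and $C$. Row $t$ of $P$, $G$, $B$, and $\Xi$ follows in that order. The equations for $P$ and $B$ are exact. For $\chi$, $C$, $G$, and $\Xi$, any representative up to null matrices may be used, provided that triangularity is kept and the known part of $\Xi$ is positive semidefinite at each step.

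The \emph{local kernel} is the deterministic quantity
\begin{equation}
K^{\rm loc}_n(t,s)=\frac1n\sum_{i=1}^n\E\bigl[\psi(X_i^t)\psi(X_i^s)\bigr].
\label{eq:Kloc}
\end{equation}

\subsection{Large-width limit for every topology}

A \emph{field} is a random array $y\in\R^{n\times p}$ with $p$ fixed and one row per neuron. A \emph{neighborhood system of order $k$} is a deterministic family of sets $J_1,\dots,J_n\subset\{1,\dots,n\}$ of size at most $k$, with each neuron in at most $k$ of them. We write $y\approx y'$ if
\begin{equation}
\lim\frac1n\sum_{i=1}^n\mathsf W_2^2\bigl((y_j)_{j\in J_i},(y'_j)_{j\in J_i}\bigr)=0
\label{eq:equiv}
\end{equation}
for every $k$ and every sequence of neighborhood systems of order $k$. Here $\mathsf W_2$ is the quadratic Wasserstein distance between the two laws. The comparison is made neuron by neuron, with no relabeling.

\begin{theorem}[Local mean-field limit]
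\label{thm:main}
Under Assumption~A, the recursion \eqref{eq:response}--\eqref{eq:recursion} is well defined, the matrices $\chi,C,G,\Xi$ are local, and:
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $(\xi,x,h)\approx(\xi,X,H)$;
\item $\lim\E|K_n(t,s)-K_n^{\rm loc}(t,s)|^2=0$ for all $t,s\le T$;
\item $\Cov(x)-PCP^\top$ is null.
\end{enumerate}
\end{theorem}

\paragraph{RC interpretation and proof idea}
The block $G_{ts}$ collects the paths through the reservoir that carry a macroscopic influence from one neuron at time $s$ to another, or to itself, at time $t$. Subtracting these paths from the centered input $W(x-\E x)$ leaves a diffuse matrix applied to residuals with no mean response. We show that alternating products of diffuse matrices and centered responses remain diffuse, although all responses depend on the same trajectory. The leftover input then has small second derivatives in $\xi$, and so is nearly Gaussian. Part (iii) also captures correlations of size $n^{-1/2}$ between unconnected neurons, since together they contribute at order one to $\|\cdot\|_2$.

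Because the theorem holds for every sequence, it has a uniform finite-width form.

\begin{corollary}[Uniform sparse surrogate]
\label{cor:sparse}
For all $T,d,b,k$ and $\epsilon>0$ there is $\Delta<\infty$ with the following property. For every width and every reservoir satisfying Assumption~A, there are deterministic vectors $\mu^t$ and $\Delta$-sparse matrices $G'_{ts},F_{ts}$ such that the network with the same updates and with
\[
H^t=\mu^t+\sum_{s\le t}G'_{ts}X^s+\sum_{s\le T}F_{ts}\zeta^s
\]
satisfies
\[
\frac1n\sum_{i=1}^n\mathsf W_2^2\bigl((\xi_j,x_j)_{j\in J_i},(\xi_j,X_j)_{j\in J_i}\bigr)\le\epsilon
\]
for every neighborhood system of order $k$. Here the $\zeta^s$ are standard Gaussian vectors, independent of each other and of $\xi$.
\end{corollary}

Each trajectory in the surrogate depends on a bounded number of Gaussian variables. Once the coefficients are known, its kernel can be estimated by sampling neighborhoods, at a cost that does not grow with $n$.

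\subsection{A sparse skeleton with a dense part}

For many ensembles, the recursion can be solved without forming the dense matrix. Let $W=S+N$, where $S$ is sparse and $N$ is bounded and has coefficients $\tau_{k,\ell}$ as in~\eqref{eq:tau}. Define a bilinear form on real polynomials by $\langle z^k,z^\ell\rangle=\tau_{k,\ell}$. Starting from $p_0=1$, set
\begin{equation}
\begin{gathered}
r_k=\langle zp_k,1\rangle,\qquad p_{k+1}=zp_k-\sum_{j=0}^kr_jp_{k-j},\\
\gamma_{k,\ell}=\langle p_{k+1},p_{\ell+1}\rangle .
\end{gathered}
\label{eq:poly}
\end{equation}
The polynomial recursion is that of~\cite{liuma}, and $r_k$ is the free cumulant of order $k+1$. Non-normality enters through $\gamma$.

Consider the network with updates $f_t$ and
\begin{equation}
H^t=SX^t+\sum_{s\le t}g_{ts}X^s+\eta^t,
\label{eq:scalarnet}
\end{equation}
where the rows $\eta_i$ are independent $\mathcal N(0,\bar\Xi)$ vectors, independent of $\xi$. Its coefficients are $(T+1)\times(T+1)$ matrices, given by
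\begin{equation}
\begin{gathered}
\bar\chi_{ts}=\frac1n\sum_i\E\frac{\partial X_i^t}{\partial\eta_i^s},\qquad
\bar Q_{ts}=\frac1n\sum_i\E X_i^tX_i^s,\\
g=\sum_{k\ge0}r_k\bar\chi^k,\\
\bar\Xi=\sum_{k,\ell\ge0}\gamma_{k,\ell}\,\bar\chi^k\bigl(\bar Q-\bar\chi\bar\Xi\bar\chi^\top\bigr)(\bar\chi^\top)^\ell .
\end{gathered}
\label{eq:scalar}
\end{equation}
The sums are finite, and the equations are again solved row by row.

\begin{theorem}[Explicit nonlinear kernel]
\label{thm:explicit}
Let the updates be odd, independent of the neuron and the width, and as in Assumption~A. Suppose that either
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $N=OMO^\top$, where $M$ is deterministic and $O$ is Haar orthogonal and independent of $\xi$; or
\item $S=0$, $N$ is deterministic, and for all $k,\ell\ge0$,
\[
\frac1n\sum_{i,j}\bigl[N^k(N^\ell)^\top-\tau_{k,\ell}I\bigr]_{ij}^4\to0 .
\]
\end{enumerate}
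Then $K_n(t,s)-K_n^{\rm loc}(t,s)\to0$ in probability as $n\to\infty$, where $K_n^{\rm loc}$ is computed from \eqref{eq:scalarnet}--\eqref{eq:scalar}.
\end{theorem}

By conditioning, case (a) covers every ensemble that is invariant under orthogonal conjugation and almost surely has bounded norm and coefficients $\tau$. Ginibre, Haar-orthogonal, and Gaussian skew-symmetric matrices are examples.

\subsection{Selection on pilot data and complete history}

As in~\cite{mcg}, fix a labeled pilot sequence with training and validation blocks. A candidate consists of a recurrent matrix, the parameters in~\eqref{eq:esn}, and a ridge parameter $\lambda>0$. Its score is the validation mean-squared error of kernel ridge regression. The local selector minimizes the score computed from $K_n^{\rm loc}$. Its \emph{regret} is the score of its choice under $K_n$ minus the smallest score under $K_n$.

\begin{corollary}[Consistency of local selection]
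\label{cor:select}
On a finite grid of candidates satisfying Assumption~A, the regret tends to zero in probability along $\omega$. For candidates covered by Theorem~\ref{thm:explicit}, it does so as $n\to\infty$.

Suppose also that $\phi=\tanh$ and $\|W\|\le b_0<1$. If the local network starts $L$ steps before the pilot, then the regret with respect to the complete-history reservoir is at most $cq^L+o_{\mathbb P}(1)$. Here $q<1$ is the largest value of $1-\alpha+\alpha b_0$ on the grid, and $c$ does not depend on $L$ or $n$.
\end{corollary}

\section{Examples}
\label{sec:examples}

\paragraph{Dense non-normal reservoirs}
When $S=0$, the network~\eqref{eq:scalarnet} consists of independent copies of one neuron, and its kernel does not depend on $n$. Two ensembles in Theorem~\ref{thm:explicit} with the same coefficients $\tau$ therefore have the same limiting ESN kernel. This holds for every input sequence, leakage rate, and admissible odd activation, whatever their singular values.

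\paragraph{A ring with dense connections}
For Ginibre or Haar-orthogonal $N$ of gain $\sigma$, we have $\tau_{k,\ell}=\sigma^{2k}\delta_{k\ell}$. Thus $p_k=z^k$, and~\eqref{eq:scalar} telescopes to
\[
g=0,\qquad\bar\Xi=\sigma^2\bar Q .
\]
For Gaussian skew-symmetric $N$ with off-diagonal variance $\sigma^2/n$, the $p_k$ are rescaled Chebyshev polynomials, and $g=-\sigma^2\bar\chi$, $\bar\Xi=\sigma^2\bar Q$. If $S$ is a cycle, or a circulant with a fixed finite set of weighted jumps, then~\eqref{eq:scalarnet} is shift invariant with a finite dependence range. Its kernel is the same for all large $n$, so one selection serves all large widths.

\paragraph{Traces do not suffice in general}
Take $\alpha=1$, $d=1$, $\phi=\tanh$, $\psi(x)=x$, $u_0=1$, and $u_1=0$. A cycle and a Haar-orthogonal matrix of gain $\sigma$ have the same $\tau$. For standard Gaussian $Z$, their limits of $K_n(1,1)$ are respectively
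\[
\E\tanh^2\bigl(\sigma\tanh(\sigma_{\rm in}Z)\bigr)
\quad\text{and}\quad
\E\tanh^2\bigl(\sigma\bar Q_{00}^{1/2}Z\bigr),
\]
where $\bar Q_{00}=\E\tanh^2(\sigma_{\rm in}Z)$. As $\sigma_{\rm in}\to\infty$, these tend to $\sigma^2-\frac23\sigma^4+O(\sigma^6)$ and $\sigma^2-2\sigma^4+O(\sigma^6)$. The local part distinguishes the two matrices: it is $W$ for the cycle and zero for the Haar matrix.

\section{Discussion}

\paragraph{What the kernel retains of the topology}
Every block of $P$ and $B$ is a sum of products of $W$ and local matrices. Apart from the mean term in~\eqref{eq:localnet}, the recurrent matrix therefore enters only through expressions
\[
\Loc\bigl[WL_1W\cdots WL_kW^\top\cdots W^\top L_{m}W^\top\bigr]
\]
with local $L_j$, in which every $W$ stands to the left of every $W^\top$. These are the operator-valued~\cite{mingo} counterparts of~\eqref{eq:tau}. Products with more alternations, such as $WW^\top WW^\top$, are never needed.

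\paragraph{Scope and extensions}
The horizon is fixed, except in the contractive case of Corollary~\ref{cor:select}. The proofs give no rate of convergence and no explicit value of $\Delta$, and they do not cover nonsmooth activations. For a given numerical matrix, evaluating~\eqref{eq:recursion} involves products with $W$ and need not be cheaper than a rollout. The saving arises when the local parts are known for the ensemble, as in Theorem~\ref{thm:explicit}. Even then, the Gaussian expectations generally have to be evaluated numerically. We report no experiments.

\section{Conclusion}

Over a fixed horizon, every nonlinear reservoir with a bounded recurrent matrix behaves like a sparse network driven by Gaussian noise, and one recursion identifies that network. Classical mean-field theory is the case in which the network splits into single neurons. Dynamics on a sparse graph is the case in which the noise vanishes. Kernel-based selection thus requires neither a linear recurrence nor diagonal self-averaging.

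\appendices

\section{Local and Diffuse Matrices}
\label{app:local}

\subsection{Proof roadmap and notation}

We first construct $\Loc$ and prove that centered alternating products are diffuse. Appendix~\ref{app:main} uses this to bound second derivatives and proves Theorem~\ref{thm:main} by induction on time. Appendix~\ref{app:explicit} solves the recursion in the setting of Theorem~\ref{thm:explicit}.

Constants $c$ may change between occurrences but do not depend on the sequence index. The entrywise product is denoted by $\circ$, and $\Cov(y,z)=\E(y-\E y)(z-\E z)^\top$. We use two standard facts about functions of a standard Gaussian vector $\xi$~\cite{pisier,chatterjee}:
\begin{gather}
\E|F-\E F|^p\le c_p\,\E|\nabla F|^p\quad(p=2,4;\ c_2=1),
\label{eq:poincare}\\
\Cov(F,F')=\int_0^1\E\langle\nabla F(\xi),\nabla F'(\xi_\rho)\rangle\,d\rho .
\label{eq:cov}
\end{gather}
Here $\xi_\rho=\rho\xi+\sqrt{1-\rho^2}\,\xi'$, with $\xi'$ an independent copy of $\xi$.

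We also use \emph{sparse replacement}. In a finite product of bounded matrices, the local factors can be replaced by sparse ones with arbitrarily small error in $\|\cdot\|_2$, uniformly in the values of the other factors. To do so, replace them one at a time, choosing each tolerance after the operator norms of the earlier replacements are known.

\subsection{Construction of the local part}

\begin{proof}[Proof of Proposition~\ref{prop:local}]
Allow complex entries for the moment. Bounded deterministic sequences modulo null ones form the tracial ultraproduct, a von Neumann algebra with trace $\lim n^{-1}\Tr$. Sparse sequences form a unital $*$-subalgebra, and the local sequences are the von Neumann subalgebra that it generates. Orthogonal projection onto a von Neumann subalgebra is a conditional expectation: it preserves boundedness and is a bimodule map. See~\cite{sinclair} for these facts. Let $\Loc$ be this projection.

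For sparse $S$, H\"older's inequality gives $|\lim n^{-1}\Tr(S^*M)|\le c_S|M|_4$. Hence diffuse matrices lie in the kernel of $\Loc$. Conversely, $M^{\ge\delta}$ has at most $\|M\|^2/\delta^2$ nonzero entries in each row and column, so it is sparse. If $\Loc[M]=0$, pairing $M$ with $M^{\ge\delta}$ shows that $M^{\ge\delta}$ is null. Then $|M|_4^4\le\delta^2\|M\|_2^2$ for every $\delta$. The kernel of $\Loc$ therefore consists exactly of the diffuse matrices. This proves the decomposition and the orthogonality criterion.

For $\delta'<\delta$,
\[
\|M^{\ge\delta'}-M^{\ge\delta}\|_2^2=\|M^{\ge\delta'}\|_2^2-\|M^{\ge\delta}\|_2^2 ,
\]
so $M^{\ge\delta}$ is Cauchy as $\delta\to0$. The pairing of $M-M^{\ge\delta}$ with a sparse $S$ is at most $c_S\delta$. The limit is thus the orthogonal projection of $M$. In particular, it is real when $M$ is real.
\end{proof}

\subsection{Alternating products}

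Let $\mathcal D$ be the set of random matrices $\diag(e(\xi))$, where $e$ is $C^1$, its coordinates are uniformly bounded, and its Jacobian is uniformly bounded in operator norm. This set is closed under products and under conjugation by permutation matrices. Let $\mathcal R$ consist of the finite sums of finite products of local matrices and elements of $\mathcal D$.

\begin{lemma}[Stability of diffuse matrices]
\label{lem:ideal}
If a random matrix $M$ is diffuse and $A\in\mathcal R$, then $AM$ and $MA$ are diffuse.
\end{lemma}

\begin{proof}
The claim is immediate for a bounded diagonal factor and for a sparse factor. If $y=y_1+y_2$ and $|y|\le c$, then $y^4\le16y_1^4+4c^2y_2^2$. For local $L$ and sparse $S$, this gives
\[
|LM|_4^4\le16|SM|_4^4+4c^2\|(L-S)M\|_2^2,
\]
where $c$ bounds $\|LM\|$. The first term is zero and the second can be made arbitrarily small. Transposition handles right factors.
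\end{proof}

\begin{lemma}[Centered alternating products]
\label{lem:words}
Let $U_0,\dots,U_m$ be deterministic and diffuse. Let $A_1,\dots,A_m\in\mathcal R$, with each $\E A_j$ null. Then
\[
Z=U_0A_1U_1\cdots A_mU_m
\]
is diffuse. No independence of the $A_j$ is required.
\end{lemma}

\begin{proof}
We use induction on $m$, the case $m=0$ being the hypothesis. By the product rule, the derivative of $Z$ in a direction $a$ is a sum of boundedly many terms,
\begin{equation}
\partial_aZ=\sum L\,\diag(Ja)\,R .
\label{eq:derivative}
\end{equation}
Here $J$ is the Jacobian of one diagonal factor and $R$ is bounded. The matrix $L$ is a shorter product $U_0A_1\cdots U_{j-1}$ times an element of $\mathcal R$. By induction and Lemma~\ref{lem:ideal}, each $L$ is diffuse.

\emph{Fluctuations.} Equation~\eqref{eq:derivative} gives
\[
|\nabla Z_{ij}|^2\le c\sum\bigl[(L\circ L)(R\circ R)\bigr]_{ij}.
\]
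Since $\|R\circ R\|\le\|R\|^2$, inequality~\eqref{eq:poincare} with $p=4$ yields
\[
\sum_{i,j}\E(Z_{ij}-\E Z_{ij})^4\le c\sum\E\|L\circ L\|_F^2 .
\]
As $\|L\circ L\|_F^2=\sum_{i,j}L_{ij}^4$, the matrix $Z-\E Z$ is diffuse.

\emph{Mean.} Put $Z_1=U_1A_2\cdots U_m$, and let $\Pi$ be a permutation matrix. Since $\Pi U_1$ is diffuse, $\Pi Z_1$ also has an expansion~\eqref{eq:derivative} with diffuse left factors. Let $D=\diag(e)\in\mathcal D$, where $e$ has Jacobian $J_0$. Applying~\eqref{eq:cov} to each pair $(\Pi Z_1)_{ij}$, $e_i$ gives
\[
\E[D\Pi Z_1]-\E[D\Pi]\,\E Z_1=\sum\int_0^1\E\bigl[(L\circ\Gamma_\rho)R\bigr]d\rho,
\]
where $\Gamma_\rho=J_0(\xi_\rho)J(\xi)^\top$. This matrix has bounded norm, so the sum of the fourth powers of its entries is at most $cn$. By Cauchy--Schwarz,
\[
\frac1n\E\|L\circ\Gamma_\rho\|_F^2\le c\Bigl(\frac1n\E\sum_{i,j}L_{ij}^4\Bigr)^{1/2}\longrightarrow0,
\]
uniformly in $\rho$. Hence $\E[A'Z_1]-\E A'\,\E Z_1$ is null whenever $A'$ is a finite sum of terms $D\Pi$.

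Such sums form an algebra. It contains every sparse matrix, because the edges of a bipartite graph of maximum degree $\Delta$ split into $\Delta$ matchings. By sparse replacement, such sums approximate $A_1$ in $\|\cdot\|_2$. It follows that $\E[A_1Z_1]-\E A_1\,\E Z_1$ is null. Since $\E A_1$ is null, so is $\E Z=U_0\E[A_1Z_1]$.
\end{proof}

\section{Local Mean-Field Limit}
\label{app:main}

\subsection{Comparison of fields}

Call a field \emph{regular} if $\E\|y\|_F^2\le cn$ and $y$ is a $c$-Lipschitz function of a standard Gaussian vector. By~\eqref{eq:poincare}, its covariance has bounded operator norm. All fields used below are regular, because they arise from finitely many Lipschitz maps and bounded matrices.

\begin{lemma}[Rules for equivalent fields]
\label{lem:rules}
Let $y\approx y'$ be regular fields.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item The equivalence persists if one appends to both fields a column computed by any of these rules: $(\varphi_i(y_i))_i$, with $\varphi_i$ uniformly Lipschitz and $\varphi_i(0)$ bounded; $L(y^a-\E y^a)$, with $L$ local; or $M\,\E y^a$, with $M$ deterministic and bounded.
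\item $\Loc[\Cov y]=\Loc[\Cov y']$.
\item Let $Z(y)$ be a product of local matrices and matrices $\diag(\varphi_i(y_i))$, with $\varphi_i$ uniformly bounded and Lipschitz. Then $\E Z(y)$ is local, and $\E Z(y)-\E Z(y')$ is null.
\end{enumerate}
Conversely, two centered Gaussian regular fields satisfying (b) are equivalent.
\end{lemma}

\begin{proof}
(a) A Lipschitz map increases $\mathsf W_2$ by at most a constant factor, and centering does not increase it. This proves the first rule. It also proves the second for sparse $L$, after enlarging each $J_i$ by the supports of the corresponding rows of $L$. For local $L$, approximate by a sparse $S$ and use
\begin{equation}
\E|(L-S)(y^a-\E y^a)|^2\le c\|L-S\|_F^2,
\label{eq:HS}
\end{equation}
together with the fact that each neuron lies in boundedly many neighborhoods. The third rule follows from $n^{-1}|\E y^a-\E y'^a|^2\to0$.

(b) For sparse $S$, the quantity $n^{-1}\Tr(\Cov(y^a,y^b)S^\top)$ is an average of second moments of the rows of the field $(y^a-\E y^a,\,S(y^b-\E y^b))$. By (a), its limit is the same for $y$ and $y'$.

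(c) By sparse replacement, we may assume that the local factors are sparse. Then $Z(y)$ is supported on a fixed sparse pattern. Its $i$th row is a uniformly Lipschitz function of $(y_j)_{j\in J_i}$, for a neighborhood system of bounded order. Both claims follow.

For the converse, the difference of the covariances is diffuse. Its restrictions to the sets $J_i\times J_i$ thus tend to zero on average over $i$. In dimension $k$, centered Gaussian laws satisfy $\mathsf W_2^2\le\|\Sigma^{1/2}-\Sigma'^{1/2}\|_F^2\le k\|\Sigma-\Sigma'\|$.
\end{proof}

\begin{lemma}[Small Hessians give Gaussian fields]
\label{lem:gauss}
Let $y(\xi)$ be a centered regular $C^2$ field such that
\[
\lim\frac1n\sum_{i,a}\E\|\nabla^2y_i^a\|^2=0 .
\]
Then $y\approx y'$, where $y'$ is the centered Gaussian field with the same covariance.
\end{lemma}

\begin{proof}
Let $Y(\xi)$ be a centered scalar function with $|\nabla Y|\le\ell$, variance $\sigma^2$, and $\kappa^2=\E\|\nabla^2Y\|^2$. Put $\Theta_\rho=\langle\nabla Y(\xi),\nabla Y(\xi_\rho)\rangle$. By~\eqref{eq:poincare}, $\Var\Theta_\rho\le4\ell^2\kappa^2$. By~\eqref{eq:cov}, $\int_0^1\E\Theta_\rho\,d\rho=\sigma^2$, and $\varphi(s)=\E e^{\mathrm isY}$ satisfies
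\[
\varphi'(s)=-s\int_0^1\E\bigl[e^{\mathrm isY}\Theta_\rho\bigr]d\rho .
\]
Therefore $|\varphi'(s)+s\sigma^2\varphi(s)|\le2s\ell\kappa$ for $s\ge0$, and integration gives $|\varphi(1)-e^{-\sigma^2/2}|\le\ell\kappa$.

Apply this to every linear combination of the entries of $(y_j)_{j\in J_i}$. These vectors have bounded dimension and bounded fourth moments, so their laws lie in a $\mathsf W_2$-compact set. Characteristic functions determine laws. Hence the distance to the matching Gaussian is bounded, and it tends to zero, uniformly, with $\sum_{j\in J_i}\sum_a\E\|\nabla^2y_j^a\|^2$. The average of the last quantity over $i$ tends to zero, and Markov's inequality gives~\eqref{eq:equiv}.
\end{proof}

\subsection{Proof of the main theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
All block identities below are causal, so they can be used as soon as the relevant rows have been constructed.

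\emph{Step 0: exact identities.}
For the true reservoir, define
\[
\hat\eta=(W-G)(x-\E x),\qquad \hat v=x-\E x-\chi\hat\eta .
\]
Then $(x,h)$ is exactly the local network~\eqref{eq:localnet} driven by $(\xi,\hat\eta)$, and $\hat v$ is its residual. By~\eqref{eq:recursion}, $(I-\chi(W-G))P=P-\chi B=I$. Hence
\begin{equation}
x-\E x=P\hat v,\qquad\hat\eta=B\hat v .
\label{eq:exact}
\end{equation}

Let $D$ be the strictly lower triangular block matrix with $D_{ts}=\diag(\partial f_{t,i}/\partial h^s)$, evaluated along the true trajectory. Its blocks belong to $\mathcal D$. The derivative of the local network with respect to its noise is $(I-DG)^{-1}D$, and the inverse is a finite Neumann series. The same formula holds along the trajectory for any driving field. In particular, $\chi$ is local by Lemma~\ref{lem:rules}(c). Put
\[
A=(I-DG)^{-1}D-\chi .
\]
This matrix is strictly lower triangular, with blocks in $\mathcal R$. We have
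\[
(I-DW)P=(I-DG)P-DB=(I-DG)(I-AB),
\]
and so
\begin{equation}
P^{-1}(I-DW)^{-1}=\sum_{m=0}^T(AB)^m\,(I-DG)^{-1}.
\label{eq:resolvent}
\end{equation}

Finally, $B$ is diffuse. Indeed, if its rows before $t$ are diffuse, then $\Loc[P]$ agrees with $I$ through row $t$. Row $t$ of $\Loc[B]=\Loc[WP]-G\Loc[P]$ then vanishes.

We now prove by induction that
\begin{equation}
(\xi,\hat\eta^0,\dots,\hat\eta^{t-1})\approx(\xi,\eta^0,\dots,\eta^{t-1}).
\label{eq:induction}
\end{equation}
This is trivial for $t=0$. Assume it through time $t\le T$, together with the conclusions of Steps 1--3 at earlier times.

\emph{Step 1: local statistics.}
The network~\eqref{eq:localnet} and its residual are built from the three rules in Lemma~\ref{lem:rules}(a). Thus~\eqref{eq:induction} extends to the columns $x^s,\hat v^s$ for $s\le t$ and $h^s$ for $s<t$, matched with $X^s,V^s,H^s$. By parts (b) and (c) of that lemma,
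\begin{equation}
\E A_{sr}\text{ is null},\qquad\Loc[\Cov(\hat v^s,\hat v^r)]=C_{sr}
\label{eq:step1}
\end{equation}
for all $s,r\le t$.

\emph{Step 2: Gaussianity.}
Differentiate~\eqref{eq:model} twice with respect to $\xi$, in unit directions $a,a'$. With $y_j=(\xi_j,h_j^0,\dots,h_j^{s-1})$, we obtain
\[
\partial_a\partial_{a'}x=DW\partial_a\partial_{a'}x+w,\qquad
w_j^s=\nabla^2f_{s,j}[\partial_ay_j,\partial_{a'}y_j].
\]
The field $(\xi,h)$ is Lipschitz, so Cauchy--Schwarz gives $\sum_j|w_j^s|\le c$. By~\eqref{eq:exact},
\[
\partial_a\partial_{a'}\hat v=P^{-1}(I-DW)^{-1}w .
\]
Let $U$ be deterministic and diffuse, and let $s\le t$. Put $Z^r=U[P^{-1}(I-DW)^{-1}]_{sr}$. Then
\[
\|\nabla^2(U\hat v^s)_i\|\le c\sum_{r\le s}\max_j|Z^r_{ij}| .
\]
By~\eqref{eq:resolvent} and~\eqref{eq:step1}, each $Z^r$ is a finite sum of products of the kind in Lemma~\ref{lem:words}, multiplied on the right by elements of $\mathcal R$. It is therefore diffuse, and
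\[
\frac1n\sum_i\E\max_j|Z^r_{ij}|^2\le\Bigl(\frac1n\E\sum_{i,j}(Z_{ij}^r)^4\Bigr)^{1/2}\longrightarrow0 .
\]
The columns $\xi^a$ and $U\xi^a$ have zero Hessian. By~\eqref{eq:exact}, each $\hat\eta^s$ with $s\le t$ is a sum of columns of the form just treated. Lemma~\ref{lem:gauss} now shows that
\begin{equation}
(\xi,\hat\eta^0,\dots,\hat\eta^t,Uy)
\label{eq:joint}
\end{equation}
is equivalent to the Gaussian field with the same covariance, for every deterministic diffuse $U$ and every column $y\in\{\xi^1,\dots,\xi^d,\hat v^0,\dots,\hat v^t\}$.

\emph{Step 3: residual covariances have no diffuse part.}
Fix such $U$ and $y$. Let $(\xi',\eta',z')$ be the Gaussian field matching~\eqref{eq:joint}. Let $X'$ be the local network driven by $(\xi',\eta')$, and put $V'=X'-\E X'-\chi\eta'$. Lemma~\ref{lem:rules}(a) gives $(\hat v^t,Uy)\approx(V'^t,z')$. Hence
\[
\lim\frac1n\Tr\bigl(\Cov(\hat v^t,y)U^\top\bigr)=\lim\frac1n\E\langle V'^t,z'\rangle .
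\]
Gaussian integration by parts gives
\begin{align*}
\E\langle V'^t,z'\rangle
={}&\sum_{s<t}\Tr\Bigl(\E\frac{\partial V'^t}{\partial\eta'^s}\,\Cov(\hat\eta^s,y)\,U^\top\Bigr)\\
&+\sum_{a\le d}\Tr\Bigl(\E\frac{\partial V'^t}{\partial\xi'^a}\,\Cov(\xi^a,y)\,U^\top\Bigr).
\end{align*}
By Lemma~\ref{lem:rules}(c), the expected derivative in the first sum equals $\E A_{ts}$ up to a null matrix, so it is null. The expected derivative in the second sum is local. The whole expression is thus $o(n)$ whenever all $\Cov(\xi^a,y)$ are local. Since $U$ is arbitrary, Proposition~\ref{prop:local} then shows that $\Cov(\hat v^t,y)$ is local.

The condition holds when $y$ is a column of $\xi$. Thus every $\Cov(\hat v^t,\xi^a)$ is local. With the earlier times, this verifies the condition for $y=\hat v^s$, $s\le t$. Combining with~\eqref{eq:step1}, we obtain
\begin{equation}
\Cov(\hat v^s,\hat v^r)-C_{sr}\text{ is null for all }s,r\le t .
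\label{eq:step3}
\end{equation}

\emph{Step 4: identification of the noise.}
By~\eqref{eq:exact} and~\eqref{eq:step3}, on the blocks through time $t$,
\[
\Loc[\Cov\hat\eta]=\Loc[BCB^\top]=\Xi .
\]
Conditional expectations are completely positive, so this part of $\Xi$ has a positive semidefinite representative. The recursion can therefore continue. Moreover, $\Cov(\hat\eta,\xi)=B\Cov(\hat v,\xi)$ is diffuse on these blocks, being a diffuse matrix times a local one. Step 2 and the converse part of Lemma~\ref{lem:rules} give~\eqref{eq:induction} at time $t+1$.

\emph{Conclusion.}
Part (i) follows from~\eqref{eq:induction} at time $T+1$ and Lemma~\ref{lem:rules}(a). It implies $\E K_n-K_n^{\rm loc}\to0$. Also,
\[
|\nabla K_n(t,s)|^2\le cn^{-2}\bigl(|\psi(x^t)|^2+|\psi(x^s)|^2\bigr),
\]
so $\Var K_n(t,s)\le c/n$ by~\eqref{eq:poincare}. This proves the large-width statement (ii); it is the only place where $n\to\infty$ is used. Part (iii) follows from~\eqref{eq:exact} and~\eqref{eq:step3}.
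\end{proof}

Thus (ii) and Corollary~\ref{cor:select} are understood for widths tending to infinity, while (i) and (iii) hold for any sequence of widths.

\subsection{Uniform sparse surrogate}

\begin{proof}[Proof of Corollary~\ref{cor:sparse}]
Suppose that the claim fails. For each integer $\nu$, choose a reservoir that has no $\nu$-sparse surrogate, and apply Theorem~\ref{thm:main}(i) to this sequence. The convergence in~\eqref{eq:equiv} is uniform over neighborhood systems of order $k$, since we may choose the worst system at each index.

Polynomial approximation of the square root shows that $\Xi^{1/2}$ is local. Write $\eta=\Xi^{1/2}\zeta$, and freeze the means in~\eqref{eq:localnet}. Replace the blocks in row $t$ of $G$ and $\Xi^{1/2}$ by sparse approximations, in the order $t=T,T-1,\dots,0$. By~\eqref{eq:HS}, one such replacement changes $H^t$ by an arbitrarily small amount in normalized mean square. The later rows are already fixed, and they propagate this change with a bounded Lipschitz constant. The total change in $n^{-1}\E\|X\|_F^2$-distance can therefore be made as small as we wish.

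Collect the frozen mean terms in $\mu^t$. We obtain a single $\Delta$ for which $\omega$-almost all reservoirs in the sequence have a $\Delta$-sparse surrogate of accuracy $\epsilon$. Some of these have index $\nu>\Delta$, a contradiction.
\end{proof}

\section{Explicit Kernels and Selection Consistency}
\label{app:explicit}

\subsection{Orthogonally invariant matrices}

Call a matrix sequence \emph{traceless} if its normalized trace tends to zero as $n\to\infty$. We use asymptotic freeness in the following form~\cite{collins}. Take an alternating product of bounded deterministic traceless matrices and conjugates of such matrices by one Haar-orthogonal $O$. Then its normalized trace tends to zero in probability.

\begin{lemma}[Free words are diffuse]
\label{lem:haar}
Let $m\ge1$, and let $M_1,\dots,M_m$ and $L_0,\dots,L_m$ be deterministic and bounded. Suppose that all $M_j$ and $L_1,\dots,L_{m-1}$ are traceless. Then
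\[
Z=L_0(OM_1O^\top)L_1\cdots(OM_mO^\top)L_m
\]
satisfies $n^{-1}\sum_{i,j}Z_{ij}^4\to0$ in probability.
\end{lemma}

\begin{proof}
Condition on either value of $\det O$, and write $\E'$ for the conditional expectation. Each entry of $Z$ is a $c$-Lipschitz function of $O$ in Frobenius norm. Such functions on $SO(n)$ have sub-Gaussian fluctuations of order $n^{-1/2}$~\cite{meckes}. With $\bar Z=\E'Z$, it follows that $\E'(Z_{ij}-\bar Z_{ij})^4\le c/n^2$.

In $n^{-1}\Tr(Z\bar Z^\top)$, use cyclicity and split the deterministic matrix $L_m\bar Z^\top L_0$ into a scalar part and a traceless part. Both resulting terms tend to zero in probability by asymptotic freeness. They are bounded, and the conditioning event has probability $1/2$. Thus $n^{-1}\|\bar Z\|_F^2=\E'\,n^{-1}\Tr(Z\bar Z^\top)\to0$, which finishes the proof.
\end{proof}

\subsection{Solution of the recursion}

\begin{proof}[Proof of Theorem~\ref{thm:explicit}]
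Identify a scalar time matrix with its tensor product with $I_n$. Gaussian integration by parts shows that $\bar Q-\bar\chi\bar\Xi\bar\chi^\top$ is the average over $i$ of $\Cov(X_i-\bar\chi\eta_i)$. Since $\gamma$ is a Gram matrix, each leading block of $\bar\Xi$ in~\eqref{eq:scalar} is positive semidefinite. The network~\eqref{eq:scalarnet} is therefore well defined. Its coefficients are bounded in $n$ by induction on time, and its states are centered by oddness.

We check that $G=S+g$ and $\Xi=\bar\Xi$ solve~\eqref{eq:recursion}. Let $\chi$ and $C=\Cov V$ be computed from~\eqref{eq:scalarnet}. They are sparse and do not depend on $O$. Write $\chi=\bar\chi+\chi^\circ$ and $C=\bar C+C^\circ$, where bars denote blockwise normalized traces. Set
\[
Y=W-G=N-g,\quad P=(I-\chi Y)^{-1},\quad B=YP .
\]
Then $P=I+\chi B$.

With $R(w)=\sum_kr_kw^k$, the recursion~\eqref{eq:poly} is the formal identity
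\[
\sum_kw^kp_k(z)=\bigl(1-w(z-R(w))\bigr)^{-1}.
\]
Substituting the commuting matrices $\bar\chi$ and $N$ gives
\[
B_0:=Y(I-\bar\chi Y)^{-1}=\sum_k\bar\chi^k\otimes p_{k+1}(N).
\]
Induction in~\eqref{eq:poly} gives $\langle p_{k+1},1\rangle=0$, so the blocks of $B_0$ are traceless. Since $I-\chi Y=(I-\chi^\circ B_0)(I-\bar\chi Y)$,
\begin{equation}
B=\sum_{j=0}^TB_0(\chi^\circ B_0)^j .
\label{eq:Bexpand}
\end{equation}

Consider case (a). For the moment, fix realizations of $O$ for which the finitely many free words that occur below, in the sense of Lemma~\ref{lem:haar}, are diffuse. By~\eqref{eq:Bexpand}, $B$ is diffuse. Hence $\Loc[P]=I$ and $\Loc[WP]=\Loc[B+GP]=G$.

For a scalar time matrix $E$, let $\Lambda(E)=\sum_{k,\ell}\gamma_{k,\ell}\bar\chi^kE(\bar\chi^\top)^\ell$. Then $B_0EB_0^\top-\Lambda(E)$ has traceless blocks. Let $\Psi(E)$ be the blockwise normalized trace of $\chi^\circ E\chi^{\circ\top}$.

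Insert~\eqref{eq:Bexpand} into $BCB^\top$, and consider the term with indices $j,j'$. Split its middle factor $C$ into scalar and traceless parts. The traceless part gives free words. The scalar part merges the two neighboring factors into $B_0\bar CB_0^\top$, which we split in turn. Continue outward, applying $\Lambda$ and $\Psi$ alternately. If $j\ne j'$, the final remainder also consists of free words. If $j=j'$, it is $\Lambda(\Psi\Lambda)^j(\bar C)$. Therefore
\[
\Loc[BCB^\top]=\sum_j\Lambda(\Psi\Lambda)^j(\bar C).
\]
The map $\Psi\Lambda$ is nilpotent by strict triangularity. The last sum is thus the unique solution of $E=\Lambda(\bar C+\Psi(E))$.

In the network~\eqref{eq:scalarnet}, $V$ is uncorrelated with $\eta$ by Gaussian integration by parts. Hence $\Cov X=C+\chi\bar\Xi\chi^\top$. Taking blockwise traces gives
\[
\bar Q-\bar\chi\bar\Xi\bar\chi^\top=\bar C+\Psi(\bar\Xi).
\]
By~\eqref{eq:scalar}, $\bar\Xi$ solves the same equation as $\Loc[BCB^\top]$, so the two agree. This verifies~\eqref{eq:recursion}, and Theorem~\ref{thm:main}(ii) applies.

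To pass to random $O$, suppose that for some $\epsilon>0$ and infinitely many $n$, the kernel error exceeds $\epsilon$ with probability above $\epsilon$. For these $n$, the conditional probability given $O$ exceeds $\epsilon/2$ on an event of probability at least $\epsilon/2$. By Lemma~\ref{lem:haar}, we can choose $O$ in these events so that the required words are diffuse. The argument above, with an ultrafilter containing these $n$, gives a contradiction.

In case (b), the neurons of~\eqref{eq:scalarnet} are independent and identically distributed, so $\chi^\circ=C^\circ=0$ and $B=B_0$. The hypothesis says directly that $B_0$ and $B_0\bar CB_0^\top-\Lambda(\bar C)$ are diffuse. The same verification holds for every $\omega$, which gives convergence as $n\to\infty$.
\end{proof}

\subsection{Selection consistency}

\begin{proof}[Proof of Corollary~\ref{cor:select}]
For fixed $\lambda>0$, the resolvent identity shows that the score is Lipschitz on bounded sets of positive semidefinite pilot kernels. By Theorem~\ref{thm:main}(ii) or Theorem~\ref{thm:explicit}, the largest difference between the two scores over the finite grid tends to zero in probability. The regret is at most twice this difference.

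Under the additional assumptions, the update~\eqref{eq:esn} preserves $[-1,1]^n$ and is a $q$-contraction. A run started $L$ steps before the pilot therefore differs from the complete-history state by at most $q^L\sqrt n$ throughout the pilot. The kernel entries, and hence the scores, differ by at most $cq^L$.
\end{proof}

\end{document}
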